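\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=25mm]{geometry}
\usepackage[colorlinks]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\DeclareMathOperator{\RD}{RD}
\DeclareMathOperator{\Prob}{Prob}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\hR}{\widehat{R}}
\newcommand{\ER}{Erd\H{o}s--R\'enyi}

\title{Detecting Merging Communities with the Resistance Distance:\\ A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A basic task in the analysis of a dynamic network is to notice when its communities begin to merge.
Wills and Meyer proposed a test for this event in a growing stochastic blockmodel. The test uses a
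resistance distance between consecutive graphs, and their main theorem states that it has
asymptotic level $\varepsilon$ and asymptotic power one.

We give a short proof of this theorem under the original hypotheses. Instead of expanding the
effective resistances, we compare the conductances before and after the arrival of a vertex by
using the voltage of one graph as a trial function in the other.

The proof needs only Dirichlet's principle and Chernoff's bound. It also shows that every fixed
positive threshold makes both error probabilities tend to zero.
\end{abstract}

\section{Introduction}

Networks that evolve in time fluctuate even when their organization is stable, and an analyst must
tell these fluctuations apart from real structural change. One approach is to fit a model with
communities and to look for a change in its parameters \cite{peel,bbm}. Another is to monitor a
measure of dissimilarity between consecutive graphs, such as DeltaCon \cite{koutra} or the
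resistance perturbation distance of Monnig and Meyer \cite{monnig}. The second approach does not
require the communities to be found.

Wills and Meyer \cite{wills} gave a theoretical guarantee for the second approach. In their model a
vertex joins a graph with two communities, and one must decide whether it has created an edge
between them. Their main theorem states that a renormalized resistance distance settles this
question asymptotically. Their proof, the only one we know, expands every effective resistance to
second order. It combines the resistance estimate of von Luxburg, Radl and Hein \cite{luxburg}, the
spectral bound of Coja-Oghlan \cite{coja}, a flow construction, and an induction on the number of
cross-community edges driven by a rank-one update formula \cite{ranjan}. The correction terms
produced by the induction must then be controlled in turn.

The contribution of this work is a proof that needs none of these steps. The renormalized
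resistance equals $1/(1+C)$, where the conductance $C$ is the minimum of an energy. Inserting the
old minimizer into the new energy bounds the change in $C$ from above, which handles the null
hypothesis. Inserting the new minimizer into the old energy bounds it from below, which handles the
alternate hypothesis. Both comparisons rest on one Poincar\'e inequality with a crude constant,
which we prove in full.

The tools are classical. The Poincar\'e inequality is obtained by the usual level-set proof of the
discrete Cheeger inequality \cite{dodziuk,mohar}. The idea that a voltage is nearly constant on each
side of a bottleneck is standard in the potential theory of metastability \cite{bovier}. The model,
the statistic, the separate treatment of pairs containing the new vertex, and the observation that
a new bridge changes a cross-community resistance by about $1/k^2$ when $k$ bridges are present all
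come from \cite{wills}.

Section~\ref{sec:prelim} fixes notation and states the two facts that we quote.
Sections~\ref{sec:metric} and~\ref{sec:model} define the distance and the model.
Section~\ref{sec:main} explains the argument and states the theorem, and
Section~\ref{sec:discussion} compares it with the original. The proof is in
Appendix~\ref{app:proof}.

\section{Preliminaries and Notation}\label{sec:prelim}

Graphs are finite, simple and undirected, and $[n]=\{1,\dots,n\}$. An event holds \emph{with high
probability} if its probability tends to one. Appendix~\ref{app:notation} lists the main symbols.

We use Chernoff's bound in the following form \cite[Theorems 2.1 and 2.8]{jlr}: if $X$ is a sum of
independent Bernoulli variables and $\mu=\E X$, then
\begin{equation}\label{eq:chernoff}
  \Prob\bigl(X\notin[\mu/2,\,2\mu]\bigr)\le 2e^{-\mu/8}.
\end{equation}

\subsection{Effective Resistance}

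Regard the edges of $G=(V,E)$ as unit resistors. For $u\ne v$, let $\hR_{uv}$ be the effective
resistance between $u$ and $v$, and let $C_{uv}=1/\hR_{uv}$ be the effective conductance. We set
$C_{uv}=0$ if $u$ and $v$ lie in different components. The \emph{energy} of $f:V\to\mathbb{R}$ is
\[
  \cE_G(f)=\sum_{xy\in E}\bigl(f(x)-f(y)\bigr)^2 ,
\]
where each edge is counted once. Dirichlet's principle \cite[Chapter 2]{lyons} states that
\begin{equation}\label{eq:dirichlet}
  C_{uv}=\min\bigl\{\cE_G(f): f(u)=1,\ f(v)=0\bigr\}.
\end{equation}
We call a minimizer a \emph{voltage} for the pair $(u,v)$. It is immediate from
\eqref{eq:dirichlet} that adding edges cannot decrease $C_{uv}$.

\section{Resistance Metrics}\label{sec:metric}

\begin{definition}[Renormalized Resistance Distance \cite{wills}]
The renormalized resistance between distinct vertices is
\[
  R_{uv}=\frac{1}{1+C_{uv}} .
\]
It equals $\hR_{uv}/(1+\hR_{uv})$ if $u$ and $v$ are connected, and $1$ otherwise. Given two graphs
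$G$ and $G'$, add isolated vertices until their vertex sets agree, and let $R$ and $R'$ be their
renormalized resistances. Then
\[
  \RD(G,G')=\sum_{u<v}\bigl|R_{uv}-R'_{uv}\bigr| .
\]
\end{definition}

\section{Graph Models}\label{sec:model}

\begin{definition}[\ER{} Random Graph]
A graph from $\cG(s,p)$ has $s$ vertices, and each pair of them is an edge independently with
probability $p$.
\end{definition}

\begin{definition}[Stochastic Blockmodel]
A graph from $\cG(n,p,q)$ has vertex set $[n]$, divided into two communities by parity. Pairs are
joined independently, with probability $p$ inside a community and with probability $q$ across the
communities.
\end{definition}

\section{Main Results}\label{sec:main}

\subsection{Informal Presentation of the Argument}

Suppose that the communities are joined by $k$ edges, with $1\ll k\ll np$. Take $u$ and $v$ in
different communities. Their voltage has energy at most $k$, which is too little for it to vary
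appreciably inside either community. It is therefore close to $1$ on one side and close to $0$ on
the other, and $C_{uv}$ has order $k$.

If a new vertex has neighbors on one side only, we can assign it the median voltage of that side.
This costs on average a fraction $O(1/n)$ of the energy, so $R_{uv}$ drops by $O(1/(nk))$. If it has
neighbors on both sides, it spans a voltage gap of constant size. Then $C_{uv}$ grows by at least a
constant, and $R_{uv}$ drops by at least a constant times $1/k^2$.

The statistic sums these changes over about $n^2$ pairs and multiplies by about $p^2$. This gives
$np^2/k\to0$ in the first case and $(np/k)^2\to\infty$ in the second.

\subsection{The Growing Stochastic Blockmodel}

Let $G_{n+1}\sim\cG(n+1,p_n,q_n)$, and let $G_n$ be its subgraph induced by $[n]$. Write $k_n$ and
$k_{n+1}$ for the numbers of cross-community edges of the two graphs, and $m_n$ for the number of
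edges of $G_n$. The problem is to test
\[
  H_0:\ k_{n+1}=k_n \qquad\text{against}\qquad H_1:\ k_{n+1}>k_n
\]
with the statistic
\[
  Z_n=\frac{16m_n^2}{n^4}\,(D_n-n),\qquad\text{where } D_n=\RD(G_n,G_{n+1}).
\]
We write $\Prob_{H_i}$ and $\E_{H_i}$ for probability and expectation conditioned on $H_i$. The
following statement contains Theorem~1 of \cite{wills}.

\begin{theorem}\label{thm:main}
Assume that $p_n=\omega(\log n/n)$, $q_n=\omega(1/n^2)$, $q_n=o(p_n/n)$ and $p_n=O(1/\sqrt n)$.
Then, for every fixed $z>0$,
\[
  \Prob_{H_0}(Z_n\ge z)\to0\qquad\text{and}\qquad \Prob_{H_1}(Z_n\ge z)\to1
  \qquad\text{as } n\to\infty .
\]
In particular, for every $\varepsilon>0$, the test that rejects $H_0$ when $Z_n\ge z_\varepsilon$,
with $z_\varepsilon=1$, has asymptotic level at most $\varepsilon$ and asymptotic power $1$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:proof}.
\end{proof}

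\begin{remark}
The threshold in \cite{wills} is only asserted to exist, and Remark~6 there asks for an explicit
value. Theorem~\ref{thm:main} supplies one in the limit $n\to\infty$. Our constants are too crude to
calibrate the test on small graphs.
\end{remark}

\section{Discussion}\label{sec:discussion}

The proof is short because it estimates differences directly. To obtain a difference of two
resistances by subtraction, one needs each of them with an error smaller than that difference. In a
variational comparison, the energy of the old edges appears on both sides and never has to be
evaluated. Estimates up to a constant factor are then enough.

This also avoids a difficulty in the original argument. In an \ER{} graph with expected degree $d$,
the resistance is close to $1/d_u+1/d_v$, where $d_u$ and $d_v$ are the degrees of the two vertices
\cite{luxburg,sylvester}. Corollary~1 of \cite{wills} replaces this quantity by $2/d$ with an error
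$O(d^{-2})$. However, degrees fluctuate on the scale $\sqrt d$, so the error of the replacement is
typically of order $d^{-3/2}$. We neither use nor claim the expansions of \cite{wills}, and our proof
shows that the main theorem does not depend on them.

Finally, the edges inside the communities of $G_n$ enter only through their number and a Poincar\'e
inequality. The same comparisons are therefore available for other pairs of expanders joined by
few edges.

\appendix

\section{Notation}\label{app:notation}

We abbreviate $p=p_n$, $q=q_n$ and $k=k_n$, and use the following symbols.

\begin{center}
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$w$ & the new vertex $n+1$\\
$A$, $B$ & the communities of $G_n$; $A$ is the one that $w$ joins\\
$N$ & the set of neighbors of $w$ in $A$\\
$\cE$, $C_{uv}$, $R_{uv}$ & energy, conductance and renormalized resistance in $G_n$\\
$C'_{uv}$, $R'_{uv}$ & conductance and renormalized resistance in $G_{n+1}$\\
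$\kappa$ & $n^2q$, the order of the number of cross-community edges\\
$\lambda$ & $np/400$, the constant in the Poincar\'e inequality\\
$\gamma_n$ & $16m_n^2/n^4$, the normalizing factor in $Z_n$\\
\bottomrule
\end{tabular}
\end{center}

\section{Proof of Main Result}\label{app:proof}

The assumptions of Theorem~\ref{thm:main} give $\kappa\to\infty$ and $\kappa/\lambda\to0$. We take
$n$ large enough that
\begin{equation}\label{eq:large}
  4\le\kappa\le\lambda/32,\qquad |A|,|B|\ge n/3,\qquad n^2/5\le|A||B|\le n^2/4 .
\end{equation}
The events $H_0$ and $H_1$ depend only on the edges between $w$ and $B$. Conditioning on either of
them therefore leaves the joint law of $G_n$ and $N$ unchanged.

Adding edges cannot increase a renormalized resistance, so every term of
\[
  S_n=\sum_{u<v\le n}\bigl(R_{uv}-R'_{uv}\bigr)
\]
is nonnegative. Each of the $n$ pairs containing $w$ contributes between $0$ and $1$ to $D_n$. Hence
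$S_n\le D_n\le S_n+n$, that is,
\begin{equation}\label{eq:sandwich}
  \gamma_n(S_n-n)\le Z_n\le\gamma_nS_n .
\end{equation}

\subsection{A Poincar\'e Inequality in \ER{} Graphs}

\begin{lemma}\label{lem:poincare}
Let $G\sim\cG(s,p)$ with $sp/\log s\to\infty$. With high probability, for every real function $f$ on
the vertices there is a number $c$ such that
\[
  \sum_x\bigl(f(x)-c\bigr)^2\le\frac{128}{sp}\,\cE_G(f).
\]
\end{lemma}

\begin{proof}
Let $W$ be a set of $j\le s/2$ vertices. The number $e(W)$ of edges leaving $W$ is binomial, with
mean between $jsp/2$ and $jsp$. By \eqref{eq:chernoff} and a union bound, all such sets satisfy
\[
  |W|\,sp/4\le e(W)\le2|W|\,sp ,
\]
except with probability at most $2\sum_{j\ge1}(se^{-sp/16})^j\to0$. In particular, all degrees are
then at most $2sp$.

Let $c$ be a median of $f$, and let $g$ be either $(f-c)_+$ or $(c-f)_+$. Each set $\{g^2>t\}$,
$t\ge0$, has at most $s/2$ elements. Integrating the lower bound on $e(\{g^2>t\})$ over $t$ gives
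the first inequality in
\[
  \frac{sp}{4}\sum_xg(x)^2\le\sum_{xy\in E}\bigl|g(x)^2-g(y)^2\bigr|
  \le\cE_G(g)^{1/2}\Bigl(4sp\sum_xg(x)^2\Bigr)^{1/2}.
\]
The second follows from Cauchy--Schwarz, the bound $(g(x)+g(y))^2\le2g(x)^2+2g(y)^2$, and the bound
on the degrees. Since $\cE_G(g)\le\cE_G(f)$, we obtain $\sum_xg(x)^2\le64\,\cE_G(f)/(sp)$. Adding
this for the two choices of $g$ proves the lemma.
\end{proof}

\subsection{Conductances in the Stochastic Blockmodel}

\begin{definition}
The graph $G_n$ is \emph{typical} if
\begin{equation}\label{eq:counts}
  \kappa/10\le k\le\kappa/2,\qquad p^2/7\le\gamma_n\le16p^2,
\end{equation}
and if, for each $U\in\{A,B\}$ and each $f:[n]\to\mathbb{R}$, there is a number $c$ with
\begin{equation}\label{eq:poincare}
  \sum_{x\in U}\bigl(f(x)-c\bigr)^2\le\cE(f)/\lambda .
\end{equation}
\end{definition}

\begin{lemma}\label{lem:typical}
The graph $G_n$ is typical with high probability.
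\end{lemma}

\begin{proof}
Lemma~\ref{lem:poincare}, applied to each community, gives \eqref{eq:poincare}. The means
$\E k\in[\kappa/5,\kappa/4]$ and $\E m_n=(1+o(1))\,n^2p/4$ tend to infinity. So by
\eqref{eq:chernoff}, with high probability $k\in[\kappa/10,\kappa/2]$ and $m_n\in[n^2p/10,n^2p]$.
This gives \eqref{eq:counts}.
\end{proof}

The next lemma says that a function of small energy can pass from $1$ to $0$ only by jumping across
the bottleneck. It is used under both hypotheses.

\begin{lemma}\label{lem:gap}
Let $G_n$ be typical. If $f:[n]\to\mathbb{R}$ takes the values $0$ and $1$, and $\cE(f)\le\kappa$,
then
\[
  |f(a)-f(b)|\ge1/2\qquad\text{for all } a\in A,\ b\in B .
\]
Consequently, $C_{uv}\ge k/4$ for all distinct $u,v\in[n]$.
\end{lemma}

\begin{proof}
If $x\ne y$ lie in the same community, then \eqref{eq:poincare} and \eqref{eq:large} give
\[
  \bigl(f(x)-f(y)\bigr)^2\le2\bigl(f(x)-c\bigr)^2+2\bigl(f(y)-c\bigr)^2\le2\kappa/\lambda\le1/16 .
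\]
Thus $f\ge3/4$ on a community where it takes the value $1$, and $f\le1/4$ on a community where it
takes the value $0$. This proves the first claim.

Now let $f$ be a voltage for $(u,v)$ in $G_n$. Either $\cE(f)>\kappa\ge k$, or each of the $k$
cross-community edges contributes at least $1/4$ to $\cE(f)$. In both cases
$C_{uv}=\cE(f)\ge k/4$.
\end{proof}

\subsection{The Distance $D_n$ Under the Null Hypothesis}

\begin{lemma}\label{lem:null}
If $G_n$ is typical, then $\E_{H_0}[S_n\mid G_n]\le8000\,n/\kappa$.
\end{lemma}

\begin{proof}
Fix $G_n$ and $u<v\le n$. Let $f$ be a voltage for $(u,v)$ in $G_n$, and let $c$ be given by
\eqref{eq:poincare} for $U=A$. Both are chosen as functions of $G_n$ alone. Extend $f$ by setting
$f(w)=c$. Under $H_0$ all neighbors of $w$ lie in $N$, so \eqref{eq:dirichlet} gives
\[
  C'_{uv}\le C_{uv}+\sum_{x\in N}\bigl(f(x)-c\bigr)^2 .
\]
Given $G_n$, each $x\in A$ belongs to $N$ with probability $p$. By \eqref{eq:poincare},
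\[
  \E_{H_0}\bigl[C'_{uv}-C_{uv}\mid G_n\bigr]\le\frac{p}{\lambda}\,C_{uv}=\frac{400}{n}\,C_{uv}.
\]
Moreover $R_{uv}-R'_{uv}\le(C'_{uv}-C_{uv})/C_{uv}^2$, and $C_{uv}\ge k/4\ge\kappa/40$ by
Lemma~\ref{lem:gap}. Therefore
\[
  \E_{H_0}\bigl[R_{uv}-R'_{uv}\mid G_n\bigr]\le\frac{400}{n\,C_{uv}}\le\frac{16000}{n\kappa}.
\]
Summing over the fewer than $n^2/2$ pairs proves the lemma.
\end{proof}

\subsection{The Distance $D_n$ Under the Alternate Hypothesis}

\begin{lemma}\label{lem:alt}
If $G_n$ is typical and $w$ has neighbors $a\in A$ and $b\in B$, then $S_n\ge n^2/(40\kappa^2)$.
\end{lemma}

\begin{proof}
Fix $u\in A$ and $v\in B$. Using the indicator of $A$ in \eqref{eq:dirichlet} gives
$C_{uv}\le k\le\kappa-2$. Let $f$ be a voltage for $(u,v)$ in $G_{n+1}$, and write $\cE(f)$ for the
energy of its restriction to $G_n$. Then $\cE(f)\ge C_{uv}$ by \eqref{eq:dirichlet}. Keeping only
the edges $aw$ and $wb$ at the new vertex, we get
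\[
  C'_{uv}\ge\cE(f)+\bigl(f(a)-f(w)\bigr)^2+\bigl(f(w)-f(b)\bigr)^2
  \ge\cE(f)+\tfrac12\bigl(f(a)-f(b)\bigr)^2 .
\]
If $\cE(f)>\kappa$, this exceeds $C_{uv}+2$. Otherwise it is at least $C_{uv}+1/8$, by
Lemma~\ref{lem:gap}. In both cases
\[
  R_{uv}-R'_{uv}\ge\frac1{1+C_{uv}}-\frac1{9/8+C_{uv}}\ge\frac1{8(C_{uv}+2)^2}\ge\frac1{8\kappa^2}.
\]
There are $|A||B|\ge n^2/5$ such pairs, and the other terms of $S_n$ are nonnegative.
\end{proof}

The theorem follows by combining the last two lemmas with \eqref{eq:sandwich}.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix $z>0$. By Lemma~\ref{lem:typical}, $G_n$ is typical with high probability under each
hypothesis, since its law is the same under both.

Under $H_0$, a typical $G_n$ gives $Z_n\le16p^2S_n$. Since $S_n\ge0$, Markov's inequality and
Lemma~\ref{lem:null} yield
\[
  \Prob_{H_0}(Z_n\ge z)\le\Prob(G_n\text{ is not typical})+\frac{128000\,np^2}{z\,\kappa}
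  \longrightarrow0,
\]
because $np^2=O(1)$ and $\kappa\to\infty$.

Under $H_1$, the vertex $w$ has a neighbor in $B$. It also has one in $A$, except with probability
$(1-p)^{|A|}\le e^{-np/3}\to0$. So Lemma~\ref{lem:alt} applies with high probability, and then
\eqref{eq:sandwich} and \eqref{eq:counts} give
\[
  Z_n\ge\gamma_nS_n-\gamma_nn\ge\frac1{280}\Bigl(\frac{np}{\kappa}\Bigr)^2-16np^2 .
\]
The right-hand side tends to infinity, because $np/\kappa=p/(nq)\to\infty$ and $np^2=O(1)$. Hence
$\Prob_{H_1}(Z_n\ge z)\to1$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{bbm} M.~Bhattacharjee, M.~Banerjee and G.~Michailidis.
Change point estimation in a dynamic stochastic block model.
\emph{J. Mach. Learn. Res.} 21(107):1--59, 2020.

\bibitem{bovier} A.~Bovier and F.~den Hollander.
\emph{Metastability: A Potential-Theoretic Approach}. Springer, 2015.

\bibitem{coja} A.~Coja-Oghlan.
On the Laplacian eigenvalues of $G_{n,p}$.
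\emph{Combin. Probab. Comput.} 16:923--946, 2007.

\bibitem{dodziuk} J.~Dodziuk.
Difference equations, isoperimetric inequality and transience of certain random walks.
\emph{Trans. Amer. Math. Soc.} 284:787--794, 1984.

\bibitem{jlr} S.~Janson, T.~{\L}uczak and A.~Ruci\'nski.
\emph{Random Graphs}. Wiley, 2000.

\bibitem{koutra} D.~Koutra, N.~Shah, J.~T. Vogelstein, B.~Gallagher and C.~Faloutsos.
DeltaCon: principled massive-graph similarity function with attribution.
\emph{ACM Trans. Knowl. Discov. Data} 10(3), 2016.

\bibitem{luxburg} U.~von Luxburg, A.~Radl and M.~Hein.
Hitting and commute times in large random neighborhood graphs.
\emph{J. Mach. Learn. Res.} 15:1751--1798, 2014.

\bibitem{lyons} R.~Lyons and Y.~Peres.
\emph{Probability on Trees and Networks}. Cambridge University Press, 2016.

\bibitem{mohar} B.~Mohar.
Isoperimetric numbers of graphs.
\emph{J. Combin. Theory Ser. B} 47:274--291, 1989.

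\bibitem{monnig} N.~D. Monnig and F.~G. Meyer.
The resistance perturbation distance: a metric for the analysis of dynamic networks.
arXiv:1605.01091, 2016.

\bibitem{peel} L.~Peel and A.~Clauset.
Detecting change points in the large-scale structure of evolving networks.
arXiv:1403.0989, 2014.

\bibitem{ranjan} G.~Ranjan, Z.-L. Zhang and D.~Boley.
Incremental computation of pseudo-inverse of Laplacian.
In \emph{Combinatorial Optimization and Applications}, Springer, 2014.

\bibitem{sylvester} J.~Sylvester.
Random walk hitting times and effective resistance in sparsely connected \ER{} random graphs.
arXiv:1612.00731, 2016.

\bibitem{wills} P.~Wills and F.~G. Meyer.
Detecting topological changes in dynamic community networks.
arXiv:1707.07362, 2017.

\end{thebibliography}
\end{document}
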